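\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
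\DeclareMathOperator{\dist}{dist}

\title{Quantum Control at the Boundary:\\ efficient universal computation with one phase on a loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ identical spinless bosons or fermions on a loop. They have a fixed non-constant pair interaction, given by an even $L^2$ function plus, for bosons, a possible contact term. The only control is the phase of the quasi-periodic boundary condition. We prove that this phase performs any circuit of $L$ two-body gates on the momenta $|k|\le m$, with error $\varepsilon$, up to a global phase and a free evolution before and after the circuit. The duration and the $C^2$ norm of the control are polynomial in $N$, $m$, $L$ and $1/\varepsilon$. Conversely, such circuits simulate every control with polynomial overhead. As a consequence, the gas runs any quantum computation on at most $N/2$ qubits with polynomial overhead, starting from an arbitrary unknown state of polynomially bounded kinetic energy. The output bit is the sign of the total momentum.
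\end{abstract}

\section{Introduction}

We prove that a single boundary phase turns an interacting gas on a loop into a universal quantum computer with polynomial overhead. The gas needs no lattice, no internal states, no external potential and no preparation beyond a bound on its energy.

Quantum control at the boundary (QCB) steers a system by changing the self-adjoint boundary conditions of its Hamiltonian. Balmaseda's thesis \cite{B} studies approximate controllability of one particle on a graph by the phases at the vertices, building on \cite{PBI} and on the spectral criterion of \cite{CMSB}; see also \cite{BP}. Its running example is a loop with a quasi-periodic condition. The thesis proposes quantum computation and optimal control as the next problems, and it expresses the expectation that QCB should help to avoid decoherence. Later work treats graph-like manifolds \cite{BLP1} and general form perturbations \cite{BLP2}.

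Controllability alone does not give a computer. One has to know how the resources grow with the size of the problem. The theorems of \cite{BLP1} give no bound on the time, and the $L^1$ bound on the control in \cite{BLP2} grows with the number of eigenstates involved. An $N$-particle gas has exponentially many eigenstates in an energy window of polynomial width. A method that resolves them one by one therefore cannot be efficient.

Efficient universality is known for several other models. In the quantum walks of \cite{C,CGW} the circuit is built into the graph, and in the continuum construction of \cite{ZLLW} it is built into the potential. In the impurity model of \cite{A} it is written in the initial state. Arrays of spins can compute with very few controls, applied at the end of a chain \cite{Bu}, to all spins at once \cite{W}, or partly globally and partly locally on a ring \cite{M}. The system studied here is a fixed homogeneous gas in the continuum, with one scalar control acting at one point. It includes the Lieb--Liniger gas \cite{LL} at every finite non-zero coupling. We know of no earlier polynomial bound for such a system.

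The particles are identical spinless bosons or fermions. Their interaction is a non-constant even pair potential, equal to an $L^2$ function plus, for bosons, a multiple of $\delta$. The cost of a control is its duration plus its $C^2$ norm. Our results are the following.
\begin{enumerate}[label=\textit{(\roman*)}]
\item Every circuit of two-body gates on the low momenta is performed at polynomial cost, up to a global phase and a free evolution before and after it (Theorem~\ref{thm:main}). The error is measured in operator norm on the low-momentum subspace.
\item Every control is simulated on that subspace by a circuit of polynomial size (Theorem~\ref{thm:converse}). For approximate transfers between eigenstates of polynomially bounded energy, the optimal cost and the circuit complexity are thus polynomially equivalent.
\item Every circuit on at most $N/2$ qubits is run at polynomial cost by one control, which works for all initial states below a given kinetic energy (Theorem~\ref{thm:computer}). The output bit is the direction in which the gas finally circulates.
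\item While the gates are being applied, the gas can be decoupled, at polynomial cost, from any bounded environment with a $C^1$ coupling to the particle positions (Corollary~\ref{cor:noise}). This protection does not cover the initial and final stages of the control.
\end{enumerate}

The control first sets the gas in fast rotation. We do this by a staircase of small phase steps at random times. The error depends only on the logarithm of the number of states involved, and no spectral gap is needed. Seen from the rotating gas, the vertex sweeps around the loop, and a small modulation of the phase acts as an arbitrary potential. Potentials in turn give all two-body gates. Here a contact interaction scatters particles to arbitrarily high momenta, and we use conservation of total momentum to keep the scattered part from returning. A second staircase stops the gas.

Several ingredients have well-known ancestors. Time-averaged potentials are used in atomic physics \cite{HRMB}, synchronous phase modulation in optical rings \cite{YLXF}, and resonant couplings between momenta in \cite{G}. We also use group averaging of Hamiltonians \cite{VKL,DNBT}, Zeno dynamics \cite{FP}, and the integration-by-parts method for oscillating Hamiltonians \cite{BFGY}. Schatten-norm martingale bounds were applied to random product formulas in \cite{CHKT}. For finitely many modes, the extensions of one-body unitaries to universal gate sets are studied in \cite{OZ}. The comparison of optimal control with circuit complexity goes back to \cite{NDGD}.

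Section~\ref{sec:prelim} defines the system. Section~\ref{sec:time} contains the two estimates on rotation, and Section~\ref{sec:pot} builds circuits out of potentials. The main results are stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hilbert space notions}

Let $\T=\R/2\pi\Z$ carry the measure $dx/2\pi$, and let $e_k(x)=e^{ikx}$. Fix $N\ge2$. The state space $\HH$ is the symmetric (bosons) or antisymmetric (fermions) subspace of $L^2(\T^N)$. For a one-particle operator $u$ we write $\Gamma(u)=u^{\otimes N}$ and $\dG(u)=\sum_ju_j$. With $p=-i\partial_x$, put
\[
P=\dG(p),\qquad H_0=\dG(p^2),\qquad \norm{\Psi}_1^2=\norm{\Psi}^2+\ip{\Psi}{H_0\Psi},
\]
and let $\HH^1$ be the space on which $\norm{\cdot}_1$ is finite. The annihilation operator of the mode $e_k$ is $c_k$, and $n_k=c_k^\dagger c_k$.

For $m\ge1$ let $\h_m$ be the span of the $e_k$ with $|k|\le m$. Let $\Pi_m$ be the orthogonal projector onto $\F_m=\HH\cap\h_m^{\otimes N}$. Then
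\begin{equation}\label{eq:tail}
\dim\F_m\le(2m+1)^N,\qquad \norm{(I-\Pi_m)\Psi}\le\norm{\Psi}_1/m .
\end{equation}

Throughout the paper the pair potential is fixed and has the form
\[
w=2\pi\gamma\,\delta+w_0,\qquad \gamma\in\R,\quad w_0\in L^2(\T)\text{ real and even}.
\]
Its Fourier coefficients are $\hat w(q)=\gamma+\hat w_0(q)$. Fermions do not feel the contact term, so for them we set $\gamma=0$. \emph{We always assume that $w$ is not constant}, that is, $\hat w(q)\ne0$ for some $q\neq0$.

Constants $C$ depend only on $w$. The symbol $\poly(x,y,\dots)$ stands for a quantity bounded by $(2+x+y+\cdots)^C$.

For $\Psi\in\HH^1$ let $\Psi_r(x_2,\dots,x_N)=\Psi(x_2+r,x_2,\dots,x_N)$ and $[\Psi]=\sup_r\norm{\Psi_r}$. The interaction $W=\sum_{i<j}w(x_i-x_j)$ is the form
\[
\ip{\Phi}{W\Psi}=\binom N2\int_\T w(r)\ip{\Phi_r}{\Psi_r}\,\frac{dr}{2\pi}.
\]
Hilbert-space-valued functions on $\T$ satisfy $\norm{f}_\infty^2\le C\norm{f}_{L^2}\norm{f}_{H^1}$. This gives
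\begin{equation}\label{eq:trace}
[\Psi]^2\le C\norm{\Psi}\norm{\Psi}_1,\qquad
|\ip{\Phi}{W\Psi}|\le CN^2[\Phi][\Psi],\qquad
\norm{f(x_j)\Psi}\le C\norm{f}_{L^2}\norm{\Psi}_1 .
\end{equation}
If $\Psi$ involves only $d$ of the modes $e_k$, then $[\Psi]\le\sqrt d\,\norm{\Psi}$ by Cauchy--Schwarz, however large these modes are.

Choose $b=CN^2\ge1$ with $|\ip{\Psi}{W\Psi}|\le b\norm{\Psi}\norm{\Psi}_1$. By the KLMN theorem \cite[Thm.~X.17]{RS}, $H=H_0+W$ is self-adjoint with form domain $\HH^1$. It commutes with $P$. Put $\hat H=H+1+b^2$. For a unit vector, $\norm{\hat H^{1/2}\Psi}^2=\norm{\Psi}_1^2+b^2+\ip{\Psi}{W\Psi}$, whence
\begin{equation}\label{eq:equiv}
\hat H\ge1,\qquad \norm{\Psi}_1\le\sqrt2\,\norm{\hat H^{1/2}\Psi},\qquad
\bigl|\norm{\hat H^{1/2}\Psi}-\norm{\Psi}_1\bigr|\le b .
\end{equation}
Since $|e^{-iy}-1|^2\le2|y|$, every $\Psi\in\HH^1$ also satisfies
\begin{equation}\label{eq:holder}
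\norm{(e^{-itH}-I)\Psi}\le\poly(N)\,|t|^{1/2}\norm{\Psi}_1 .
\end{equation}

For a smooth real function $V(t,x)$, let $U_V(t)$ be the propagator of $H+\dG(V(t))$ from time $0$. Potentials will serve only as an intermediate tool.

\begin{lemma}\label{lem:energy}
For a unit vector $\Psi\in\HH^1$ and $t\ge 0$,
\[
\norm{U_V(t)\Psi}_1\le\norm{\Psi}_1+2b+\sqrt{2N}\int_0^t\norm{\partial_xV(t')}_\infty\,dt' .
\]
\end{lemma}

\begin{proof}
The operator $\dG(V)$ is bounded on $\HH^1$, so the Dyson series converges there. With $\Psi(t)=U_V(t)\Psi$, the curve $e^{itH}\Psi(t)$ is $C^1$ in $\HH^1$. Let $y=\norm{\hat H^{1/2}\Psi(t)}$. The number $\ip{\Psi(t)}{W\dG(V)\Psi(t)}$ is real, so only $H_0$ contributes to the derivative:
\[
|(y^2)'|\le2\sum_j|\ip{p_j\Psi(t)}{\partial_xV(t,x_j)\Psi(t)}|\le2\sqrt{2N}\norm{\partial_xV(t)}_\infty\,y .
\]
Integrate and use \eqref{eq:equiv} at both ends.
\end{proof}

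All these estimates hold, with the same proofs, when $\Psi$ takes values in an auxiliary Hilbert space.

\subsection{Controllability notions}

Cut the loop at $x=0$ and impose, for every $j$,
\begin{equation}\label{eq:bc}
\Psi|_{x_j=2\pi}=e^{2\pi ia(t)}\Psi|_{x_j=0},\qquad
\partial_j\Psi|_{x_j=2\pi}=e^{2\pi ia(t)}\partial_j\Psi|_{x_j=0}.
\end{equation}
Inside $(0,2\pi)^N$ the equation is $i\partial_t\Psi=(-\Delta+W)\Psi$. It is understood in the form sense, in which the second condition is the natural one.

Let $s$ be the periodic function equal to $x-\pi$ on $(0,2\pi)$, and put $X_\theta=\sum_js(x_j+\theta)$. As in \cite{PBI} and \cite[\S6]{B}, the substitution $\Psi=e^{iaX_0}\Phi$ makes the boundary conditions periodic. It gives
\begin{equation}\label{eq:gauge}
i\partial_t\Phi=H_a(t)\Phi,\qquad H_a=H+2aP+Na^2+a'X_0 .
\end{equation}
Next let $\theta'=2a$ and $\Phi=e^{-i\theta P-iN\int_0^ta^2}\,\Xi$. In this \emph{rotating frame},
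\begin{equation}\label{eq:rot}
i\partial_t\Xi=\bigl(H+a'(t)X_{\theta(t)}\bigr)\Xi .
\end{equation}
The perturbation is bounded and strongly continuous. The Dyson series therefore defines a unitary propagator $\tilde U(t)$ from time $0$ \cite[\S X.12]{RS}. Every weak solution bounded in $\HH^1$ satisfies Duhamel's formula, and so is given by $\tilde U$. Undoing the substitutions defines the evolution under \eqref{eq:bc}.

\begin{defn}
A \emph{control} is a smooth function $a\colon[0,T]\to\R$ which vanishes near $0$ and $T$. Its cost is $\cost(a)=T+\norm{a}_{C^2}$. We write $U_a$ for the evolution under \eqref{eq:bc} from $0$ to $T$.
\end{defn}

If $\theta(0)=0$, then $U_a$ equals $e^{-i\theta(T)P}\tilde U(T)$ up to a global phase.

\begin{defn}
A \emph{pair Hamiltonian} on $\F_m$ is an operator $\sum_{i<j}g_{ij}$, where $g$ is Hermitian on $\h_m\otimes\h_m$ and commutes with the exchange of the factors. A \emph{pair circuit} of length $L$ is a product of $L$ gates $\exp(-i\sum_{i<j}g_{ij})$, each with its own $g$ of norm at most $1$.
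\end{defn}

Pair Hamiltonians include all Hermitian number-conserving polynomials of degree at most four in the $c_k,c_k^\dagger$ with $|k|\le m$. Extending $g$ by zero extends a circuit from $\F_m$ to any $\F_M$ with $M>m$.

\section{Time evolution}\label{sec:time}

\subsection{Setting the gas in rotation}

Fix a smooth non-decreasing function $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'$ compactly supported in $(0,1)$. Given $K\ge1$, an integer $n\geq 1$ and a sign, put
\[
\eta=\pm K/n,\qquad \ell=1+\pi/|\eta|,\qquad T_0=n\ell .
\]
Let $t_1,\dots,t_n$ be independent, with $t_j$ uniform on $[(j-1)\ell,\,j\ell-1]$. The \emph{random staircase}
\begin{equation}\label{eq:stairs}
a(t)=a_0+\eta\sum_{j=1}^n\chi(t-t_j),\qquad 0\le t\le T_0,
\end{equation}
goes from $a_0$ to $a_0\pm K$. We show that, in the rotating frame, it hardly disturbs the gas.

\begin{prop}\label{prop:stairs}
Fix $a_0$, $\theta(0)$ and an orthogonal projector $\Pi$ of finite rank $d\ge1$. Then
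\[
\E\,\norm{(e^{iT_0H}\tilde U(T_0)-I)\Pi}\le C(NK)^2\sqrt{\frac{1+\log d}{n}} .
\]
\end{prop}

\begin{proof}
In the interaction picture, $e^{iT_0H}\tilde U(T_0)=U_n\cdots U_1$, where $U_j$ is the propagator over $[t_j,t_j+1]$ of
\[
Y(t)=a'(t)\,e^{itH}X_{\theta(t)}e^{-itH}.
\]
Let $Y_j=\int_{t_j}^{t_j+1}Y(t)\,dt$ and $h=\pi N|\eta|$. Then
\[
\norm{Y_j}\le h,\qquad \norm{U_j-I}\le h,\qquad \norm{U_j-I+iY_j}\le h^2/2 .
\]
Put $M_j=\sum_{i\le j}Y_i\Pi$. In the identity $U_n\cdots U_1-I=\sum_jU_n\cdots U_{j+1}(U_j-I)$, replace $U_j-I$ by $-iY_j$ and sum by parts. This gives
\begin{equation}\label{eq:abel}
\norm{(U_n\cdots U_1-I)\Pi}\le\norm{M_n}+h\sum_{j<n}\norm{M_j}+nh^2/2 .
\end{equation}

The operator $Y_j$ depends only on $t_1,\dots,t_j$. Let $j\ge2$. For $t\ge t_j$, the angle $\theta(t)$ equals $-2\eta t_{j-1}$ plus terms which do not involve $t_{j-1}$. The variable $2\eta t_{j-1}$ is uniform modulo $2\pi$, and $\int_0^{2\pi}X_\theta\,d\theta=0$. Integrating first over $t_{j-1}$, we obtain
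\[
\E[\,Y_j\mid t_1,\dots,t_{j-2}\,]=0 .
\]
Thus $M_j$ is $Y_1\Pi$ plus two martingales, formed by the even indices and by the odd indices $\ge3$.

The Ball--Carlen--Lieb inequality \cite[Thm.~1]{BCL} implies, for the Schatten norms with $q\ge2$,
\[
\norm{A+B}_{S_q}^2+\norm{A-B}_{S_q}^2\le2\norm{A}_{S_q}^2+2(q-1)\norm{B}_{S_q}^2 .
\]
If $\E[B\mid A]=0$, Jensen's inequality gives $\E\norm{A-B}_{S_q}^2\ge\E\norm{A}_{S_q}^2$, and therefore
\[
\E\norm{A+B}_{S_q}^2\le\E\norm{A}_{S_q}^2+2(q-1)\E\norm{B}_{S_q}^2 .
\]
Take $q=2+\log d$, so that $\norm{Y_j\Pi}_{S_q}\le d^{1/q}h\le eh$. Iterating along each martingale yields $\E\norm{M_j}\le Ch\sqrt{nq}$. Insert this in \eqref{eq:abel} and use $nh=\pi NK$.
\end{proof}

\subsection{The boundary phase as a potential}

In this subsection we allow an environment with Hilbert space $\KK$. It adds to the Hamiltonian the term
\begin{equation}\label{eq:env}
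H_E+\sum_jB(x_j).
\end{equation}
Here $H_E$ is bounded and self-adjoint on $\KK$, and $B$ is a $C^1$ map from $\T$ to the bounded self-adjoint operators on $\KK$, with mean $\bar B$. In \eqref{eq:rot} this term becomes $H_E+\sum_jB(x_j+\theta)$. The isolated gas is the case $\KK=\mathbb C$, $H_E=B=0$.

\begin{prop}\label{prop:paint}
Let $V$ be smooth and real on $[0,T]\times\T$, with zero mean in $x$. Let $\Lambda\ge1$ bound $T$, $\norm{V}_{C^2}$, $\norm{H_E}$ and $\norm{B}_{C^1}$. For $K\ge1$ put
\begin{equation}\label{eq:paint}
\varphi(t)=\theta(0)+2Kt,\qquad a(t)=K+\frac{V(t,-\varphi(t))}{2K}.
\end{equation}
Then, for every unit vector $\Xi\in\F_m\otimes\KK$,
\[
\bigl\|\bigl(\tilde U(T)-U_V(T)\otimes e^{-iT(H_E+N\bar B)}\bigr)\Xi\bigr\|\le\poly(N,m,\Lambda)\,K^{-1/6}.
\]
\end{prop}

\begin{proof}
Write $\poly=\poly(N,m,\Lambda)$. The two Hamiltonians differ by $\dG(r(t))$, where
\[
r(t,x)=a'(t)s(x+\theta(t))-V(t,x)+B(x+\theta(t))-\bar B .
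\]
We take $L^p$ norms of $r$ with the operator norm inside. From \eqref{eq:paint},
\[
a'(t)=-\partial_xV(t,-\varphi(t))+O(\Lambda/K),\qquad |\theta-\varphi|\le\Lambda^2/K .
\]
Also $\norm{s(\cdot+y)-s}_{L^2}\le C|y|^{1/2}$. Hence
\begin{equation}\label{eq:r}
\norm{r(t)}_\infty\le C\Lambda,\qquad \norm{r(t,\cdot+y)-r(t)}_{L^2}\le C\Lambda|y|^{1/2}.
\end{equation}

Let $J=[t_0,t_0+\tau]\subset[0,T]$ with $\tau=\pi/K$, so that $\varphi$ makes one turn during $J$. Since $s'=1-2\pi\delta$ and $V$ has zero mean,
\[
-\frac1{2\pi}\int_0^{2\pi}\partial_xV(t_0,-\varphi)\,s(x+\varphi)\,d\varphi=V(t_0,x).
\]
So $\int_Jr\,dt$ vanishes if we replace $\theta$ by $\varphi$, $a'$ by $-\partial_xV(t_0,-\varphi)$, and $V(t)$ by $V(t_0)$. Estimating these replacements gives
\begin{equation}\label{eq:mean}
\Bigl\|\int_Jr(t)\,dt\Bigr\|_{L^2}\le\poly\cdot\tau^{3/2}.
\end{equation}

Let $\Phi$ be the solution of the averaged equation at time $t_0$. By Lemma~\ref{lem:energy}, $\norm{\Phi}_1\le\poly$. Both Hamiltonians equal $H$ plus an operator of norm at most $CN\Lambda$. The difference of their propagators over $J$, applied to $\Phi$, is therefore
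\begin{equation}\label{eq:dyson}
-i\int_Je^{-i(t_0+\tau-t)H}\dG(r(t))e^{-i(t-t_0)H}\Phi\,dt+O(\poly\cdot\tau^2).
\end{equation}
By \eqref{eq:holder}, removing the right exponential changes the integrand by at most $\poly\cdot\tau^{1/2}$.

To remove the left one, let $r_\sigma(x)=\sigma^{-1}\int_0^\sigma r(x+y)\,dy$ with $\sigma=\tau^{1/3}$. By \eqref{eq:r} and \eqref{eq:trace},
\[
\norm{\dG(r_\sigma)\Phi}_1\le\poly/\sigma,\qquad \norm{\dG(r-r_\sigma)\Phi}\le\poly\cdot\sigma^{1/2}.
\]
The change is thus at most $\poly\cdot(\tau^{1/2}/\sigma+\sigma^{1/2})\le\poly\cdot\tau^{1/6}$. The remaining integral is bounded by \eqref{eq:mean} and \eqref{eq:trace}. Altogether \eqref{eq:dyson} has norm at most $\poly\cdot\tau^{7/6}$.

By unitarity these errors add over at most $T/\tau$ intervals. A last, shorter interval contributes at most $CN\Lambda\tau$.
\end{proof}

\section{Circuits from potentials}\label{sec:pot}

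\begin{defn}
Consider a family of unitaries $G$ of $\F_m$, indexed by $N$, $m$ and possibly further size parameters. It is \emph{feasible} if for every member and every $\varepsilon\in(0,1)$ there are $T>0$, a real $V\in C_c^\infty((0,T)\times\T)$ and $\vartheta\in\R$ such that
\[
\norm{(U_V(T)-e^{i\vartheta}G)\Pi_m}\le\varepsilon,
\]
with $T+\norm{V}_{C^2}$ bounded by one polynomial in the parameters and $1/\varepsilon$. A family of Hermitian operators $A$ is \emph{available} if $e^{-itA}$ is feasible, with $t\ge0$ as a further parameter.
\end{defn}

\begin{thm}\label{thm:pot}
Pair Hamiltonians are available, with $\norm g$ as a size parameter. Pair circuits are feasible, with their length as a size parameter.
\end{thm}

The proof uses three lemmas and the following rules. The rules are nested a bounded number of times, so all bounds stay polynomial.

\begin{enumerate}[label=\textit{(R\arabic*)}]
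\item A product of polynomially many feasible unitaries of $\F_m$ is feasible. Indeed, the potentials can be concatenated, and the errors add because each factor preserves $\F_m$.
\item A sum of polynomially many available operators of polynomial norm is available. This follows from the Trotter bound
\[
\Bigl\|e^{-it\sum_j A_j}-\Bigl(\prod_je^{-itA_j/n}\Bigr)^n\Bigr\|\le\frac{t^2}{n}\Bigl(\sum_j\norm{A_j}\Bigr)^2 .
\]
\item Let $D$ be Hermitian with integer spectrum and polynomial norm, and let $e^{iyD}$ be feasible for all real $y$. Write $A^D$ for the block-diagonal part of $A$ with respect to the eigenspaces of $D$. If $A$ is available and has polynomial norm, then $A^D$ is available. Indeed, for an integer $n>2\norm{D}$, it is the average of $e^{iyD}Ae^{-iyD}$ over $y=2\pi j/n$, $0\le j<n$.
\end{enumerate}

\subsection{One-body gates}

\begin{lemma}\label{lem:one}
The operators $\Gamma(u)$, with $u$ unitary on $\h_m$, are feasible.
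\end{lemma}

\begin{proof}
We send the particles to momenta near a large integer $Q>4m$ and bring them back, too quickly for them to interact. Put $\tau=Q^{-3/4}$. In this proof $\poly=\poly(N,m)$ does not depend on $Q$.

Let $S=\{k:|k|\le m\text{ or }|k-Q|\le m\}$, and let $\pi_S$ project onto these modes. Define $v=e^{iQx}u$ and $v_0=e^{iQx}$ on $\h_m$, and extend them by zero. The operators $A_1=v+v^\dagger$ and $A_2=-v_0-v_0^\dagger$ both have square $\pi_S$. Put
\[
A(t)=\frac{\pi}{2\tau}\bigl(\chi'(t/\tau)A_1+\chi'(t/\tau-1)A_2\bigr),\qquad 0\le t\le2\tau .
\]
On $\h_m$, the propagator of $A(t)$ at time $2\tau$ is $(-iA_2)(-iA_1)=u$. With $A_{lk}=\ip{e_l}{Ae_k}$, choose the real potential
\[
V(t,x)=\sum_{k,l\in S}A_{lk}(t)\,e^{i(l-k)x-i(l^2-k^2)t}.
\]
Its $C^2$ norm is at most $\poly(m,Q)$. For $V_I=e^{itp^2}Ve^{-itp^2}$ we have
\[
V_I(t)e_j=\sum_{k,l\in S}A_{lk}(t)\,e^{2i(l-k)(j-k)t}\,e_{j+l-k}.
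\]
The terms with $k=j$ sum to $A(t)e_j$. Every other non-zero term has frequency at least $Q$ in modulus. One integration by parts shows that
\[
\beta(t)=\int_0^t(V_I-A)(t')\,\pi_S\,dt'\qquad\text{satisfies}\qquad \norm{\beta(t)}\le\frac{\poly}{Q\tau}=\poly\cdot Q^{-1/4}.
\]

Take a unit vector $\Phi_0\in\F_m$. Let $\Phi(t)$ solve $i\Phi'=\dG(A)\Phi$ with $\Phi(0)=\Phi_0$, and set
\[
\Phi^*(t)=e^{-itH_0}\bigl(I-i\,\dG(\beta(t))\bigr)\Phi(t).
\]
Since $\dG(V_I)\Phi=\dG(A+\beta')\Phi$, differentiation gives
\[
(i\partial_t-H_0-\dG(V))\Phi^*=ie^{-itH_0}\bigl(\dG(V_I)\dG(\beta)-\dG(\beta)\dG(A)\bigr)\Phi .
\]
The right side has norm at most $\poly\cdot Q^{-1/4}/\tau$. The vector $\Phi^*$ involves only the modes in $S+S-S$, so $[\Phi^*]\le\poly$.

The exact solution $\Psi(t)=U_V(t)\Phi_0$ satisfies $\norm{\Psi}_1\le\poly\cdot Q$ by Lemma~\ref{lem:energy}. Hence $|\ip{\Psi}{W\Phi^*}|\le\poly\cdot Q^{1/2}$ by \eqref{eq:trace}. Now
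\[
\frac{d}{dt}\ip{\Psi}{\Phi^*}=-i\ip{\Psi}{(i\partial_t-H_0-\dG(V))\Phi^*}+i\ip{\Psi}{W\Phi^*},
\]
and $\tau Q^{1/2}=Q^{-1/4}$. Therefore $|\ip{\Psi(2\tau)}{\Phi^*(2\tau)}-1|\le\poly\cdot Q^{-1/4}$.

Finally, $\Phi(2\tau)=\Gamma(u)\Phi_0$ lies in $\F_m$, where $\norm{H_0}\le Nm^2$. So $\Phi^*(2\tau)$ is within $\poly\cdot Q^{-1/4}$ of $\Gamma(u)\Phi_0$. It follows that
\[
\norm{\Psi(2\tau)-\Gamma(u)\Phi_0}^2\le\poly\cdot Q^{-1/4},
\]
and $Q=\poly(N,m,1/\varepsilon)$ suffices.
\end{proof}

\subsection{Confining the interaction to low momenta}

Let $H_m=\Pi_mH\Pi_m$ be the operator on $\F_m$ defined by the form of $H$, for $m\ge1$.

\begin{lemma}\label{lem:zeno}
$H_m$ is available.
\end{lemma}

\begin{proof}
Write $\poly=\poly(N,m,t)$, and put $\tau=t/n$ with $n$ large.

\emph{Step 1: the projected evolution.} If $\gamma\neq0$, then $\F_m$ is not contained in the domain of $H$, so we use a fractional power. Let $\Phi\in\F_m$ be a unit vector. By \eqref{eq:trace},
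\[
|\ip{\Psi}{\hat H\Phi}|\le\poly\cdot\norm{\Psi}^{1/2}\norm{\Psi}_1^{1/2}\qquad(\Psi\in\HH^1).
\]
For $\Psi=\mathbf 1_{[\lambda,2\lambda)}(\hat H)\Phi$ this gives $\lambda\norm{\Psi}^2\le\poly\cdot\lambda^{1/4}\norm{\Psi}$, that is, $\norm{\Psi}\le\poly\cdot\lambda^{-3/4}$. Summing over $\lambda=1,2,4,\dots$ yields $\norm{\hat H^{5/8}\Pi_m}\le\poly$. Apply $|e^{-iy}-1+iy|\le C|y|^{5/4}$ to $\hat H$ and to its compression. We obtain $\norm{(\Pi_me^{-i\tau H}-e^{-i\tau H_m})\Pi_m}\le\poly\cdot\tau^{5/4}$, and hence
\begin{equation}\label{eq:zeno}
\norm{(\Pi_me^{-i\tau H})^n\Phi-e^{-itH_m}\Phi}\le\poly\cdot n^{-1/4}.
\end{equation}

\emph{Step 2: replacing the projector by a unitary.} Put $R=2Nm+1$ and define
\[
\sigma(k)=\begin{cases}k&\text{if }|k|\le m,\\ k+2R&\text{if }|k+R|\le m,\\ k+R&\text{otherwise.}\end{cases}
\]
This is a permutation of $\Z$: it shifts each residue class modulo $R$, jumping over $[-m,m]$. Let $Z$ be $\Gamma$ of the unitary $e_k\mapsto e_{\sigma(k)}$. Then $Z$ is the identity on $\F_m$. It raises the total momentum of every occupation basis vector outside $\F_m$ by at least $R$.

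Let $\mathcal M$ and $\mathcal L$ be the spectral subspaces $\{|P|\le Nm\}$ and $\{P>Nm\}$. Both are invariant under $e^{-i\tau H}$, and $\F_m\subset\mathcal M$. The operator $Z$ maps both $\mathcal M\ominus\F_m$ and $\mathcal L$ into $\mathcal L$. By induction,
\[
(Ze^{-i\tau H})^n\Phi\in(\Pi_me^{-i\tau H})^n\Phi+\mathcal L .
\]
The left side is a unit vector, and $\mathcal L\perp\F_m$. Taking the scalar product with $e^{-itH_m}\Phi$ and using \eqref{eq:zeno}, we find
\[
\norm{(Ze^{-i\tau H})^n\Phi-e^{-itH_m}\Phi}^2\le\poly\cdot n^{-1/4}.
\]
Fix a polynomially large $n$ which makes this distance at most $\varepsilon/2$.

\emph{Step 3: implementing $Z$.} On unit vectors, $Z$ increases $\norm{\cdot}_1$ by at most $2R\sqrt N$, and $e^{-i\tau H}$ increases it by at most $2b$. All intermediate vectors in $(Ze^{-i\tau H})^n\Phi$ thus satisfy $\norm{\cdot}_1\le\poly\cdot n$. By \eqref{eq:tail} they lie within $\varepsilon/(8n)$ of $\F_M$ for a polynomially large $M$.

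On $\F_M$, the operator $Z$ agrees with $\Gamma(u)$ for a permutation $u$ of the modes of $\h_{M+2R}$. Lemma~\ref{lem:one} implements it with error $\varepsilon/(4n)$. Each of the $n$ factors $Z$ then costs an error of at most $\varepsilon/(2n)$. The factors $e^{-i\tau H}$ are obtained with $V=0$.
\end{proof}

\subsection{Two-body gates}

Let $\xi=e_0\otimes e_0$ for bosons and $\xi=(e_0\otimes e_1-e_1\otimes e_0)/\sqrt2$ for fermions. Let $\mathcal O=\sum_{i<j}(\xi\xi^\dagger)_{ij}$. Thus $\mathcal O=n_0(n_0-1)/2$ for bosons and $\mathcal O=n_0n_1$ for fermions.

\begin{lemma}\label{lem:kerr}
Every real multiple of $\mathcal O$ is available on $\F_m$.
\end{lemma}

\begin{proof}
Work first on $\F_M$ with $M\ge m$. The operator $-H_0$ is available by Lemma~\ref{lem:one}. By Lemma~\ref{lem:zeno} and (R2), so is $\Pi_MW\Pi_M$. Apply (R3) with $D=H_0$. We have
\[
w(x_1-x_2)\,e_k\otimes e_l=\sum_q\hat w(q)\,e_{k+q}\otimes e_{l-q},
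\]
and the kinetic energy is conserved only for $q=0$ and $q=l-k$. The first value contributes a constant. The second exchanges the two particles. Therefore
\[
W'=\pm\sum_{i<j}f(p_i,p_j),\qquad f(k,l)=\hat w(k-l)\,\mathbf 1_{k\ne l},
\]
is available, with the upper sign for bosons and the lower sign for fermions.

Choose disjoint non-empty sets of integers $S_\mu\subset[-M,M]$, for $|\mu|\le m$. Let $u$ be a unitary of $\h_M$ such that
\[
ue_\mu=|S_\mu|^{-1/2}\sum_{k\in S_\mu}e_k\qquad(|\mu|\le m).
\]
Apply (R3) to $\Gamma(u)^\dagger W'\Gamma(u)$, with $D$ the number of particles in $\h_m$, and restrict to $\F_m$. For $k\in S_\mu$, the compression of $u^\dagger e_ke_k^\dagger u$ to $\h_m$ is $e_\mu e_\mu^\dagger/|S_\mu|$. It vanishes for $k$ outside these sets. So the resulting available operator is
\[
\pm\sum_{i<j}F(p_i,p_j),\qquad F(\mu,\nu)=\frac1{|S_\mu||S_\nu|}\sum_{k\in S_\mu}\sum_{l\in S_\nu}f(k,l).
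\]
If one of the two sets has $R$ elements, Cauchy--Schwarz and Parseval give
\[
|F(\mu,\nu)-\gamma|\le|\gamma|/R+\norm{w_0}_{L^2}R^{-1/2}.
\]

Fix $q\ne0$ with $\hat w(q)\ne0$. Give all the sets $R$ elements, with the following exceptions, and define $\kappa\neq0$ as indicated.
\begin{itemize}[nosep]
\item For bosons with $\gamma\ne0$, take $S_0=\{0\}$ and $\kappa=-\gamma$.
\item For bosons with $\gamma=0$, take $S_0=\{0,q\}$ and $\kappa=\hat w(q)/2$.
\item For fermions, take $S_0=\{0\}$, $S_1=\{q\}$ and $\kappa=-\hat w(q)$.
\end{itemize}
This is possible with $M\le\poly(m,R)$. In each case the available operator differs from $\gamma\binom N2+\kappa\mathcal O$ by at most $CN^2R^{-1/2}$ in norm. Taking $R=\poly(N,t,1/\varepsilon)$ shows that $\kappa\mathcal O$ is available.

Finally, $\mathcal O$ has integer spectrum. Every $e^{-iy\mathcal O}$ with $y\in\R$ therefore equals $e^{-it\kappa\mathcal O}$ for some $0\le t\le2\pi/|\kappa|$.
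\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
We may assume $m\ge2$. Only the restriction of $g$ to the symmetric or antisymmetric two-particle space matters. Expand it in matrix units of the occupation basis. It becomes a sum of $O(m^4)$ Hermitian terms of norm $O(\norm g)$, each involving at most four modes.

On the two-particle space over $\mathbb C^4$, the projectors onto the vectors $(u\otimes u)\xi$, $u\in U(4)$, span the Hermitian operators. To see this, let $A$ be orthogonal to all of them. For bosons, $\ip{v\otimes v}{A\,v\otimes v}$ vanishes as a polynomial in $v$ and $\bar v$, so $A=0$. For fermions, $\ip{v\wedge v'}{A\,v\wedge v'}=0$ for all $v,v'$, and polarization in each variable gives $A=0$.

Fix once a finite spanning subfamily. Then $\sum_{i<j}g_{ij}$ is a real combination of $O(m^4)$ operators $\Gamma(u)\mathcal O\Gamma(u)^\dagger$, with coefficients $O(\norm g)$. Lemmas~\ref{lem:one} and \ref{lem:kerr} and rules (R1) and (R2) finish the proof.
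\end{proof}

\section{Boundary driven dynamics}\label{sec:main}

\subsection{The controllability problem}

\begin{thm}\label{thm:main}
Fix a non-constant pair potential $w$ as in Section~\ref{sec:prelim}. Let $N\ge2$ and $0<\varepsilon<1$, and let $G$ be a pair circuit of length $L$ on $\F_m$. There are a control $a$ of duration $T$, a time $0<T_0<T$ and $\vartheta\in\R$ such that
\[
\cost(a)\le\poly(N,m,L,1/\varepsilon)
\]
and
\begin{equation}\label{eq:main}
\bigl\|\bigl(e^{iT_0H}\,U_a\,e^{iT_0H}-e^{i\vartheta}G\bigr)\Pi_m\bigr\|\le\varepsilon .
\end{equation}
The control is constructed explicitly from $G$ and from polynomially many independent uniform random times. It satisfies \eqref{eq:main} with probability at least $1-\varepsilon$.
\end{thm}

\begin{proof}
We may assume $\F_m\ne\{0\}$. Theorem~\ref{thm:pot} gives a potential $V$, of duration $T_V$, which implements $G$ with error $\varepsilon/4$. Subtracting its spatial mean changes only the global phase. Extend $V$ by zero to later times.

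By Proposition~\ref{prop:paint}, a polynomially large $K$ ensures that \eqref{eq:paint} implements $G$ in the rotating frame with error $\varepsilon/2$, for every initial angle. We can ensure this for every duration $T'\in[T_V,T_V+\pi/K]$ as well. Indeed, by \eqref{eq:holder} the additional free evolution moves unit vectors of $\F_m$ by at most $\poly(N,m)K^{-1/2}$.

The control consists of three stages:
\begin{enumerate}[nosep]
\item a staircase \eqref{eq:stairs} from $0$ to $K$, starting from $\theta=0$;
\item the function \eqref{eq:paint}, starting from the angle reached so far, during a time $T'$;
\item an independent staircase from $K$ to $0$, with the same $n$.
\end{enumerate}
Each piece is constant near its ends, so $a$ is smooth. Call the three propagators in the rotating frame $U_\uparrow$, $U_*$ and $U_\downarrow$.

Apply Proposition~\ref{prop:stairs} to the first stage with $\Pi=e^{iT_0H}\Pi_me^{-iT_0H}$, which is not random, and to the third with $\Pi=\Pi_m$. Changing the initial angle of the third stage conjugates $U_\downarrow$ by a rotation. Rotations commute with $H$ and $\Pi_m$, so the error of that stage does not depend on its initial angle. We have $\log\dim\F_m\le N\log(2m+1)$. By Markov's inequality, a polynomially large $n$ therefore gives
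\[
\norm{(U_\uparrow e^{iT_0H}-I)\Pi_m}\le\varepsilon/4,\qquad
\norm{(e^{iT_0H}U_\downarrow-I)\Pi_m}\le\varepsilon/4
\]
with probability at least $1-\varepsilon$. Since $G$ preserves $\F_m$, the operator $e^{iT_0H}U_\downarrow U_*U_\uparrow e^{iT_0H}$ is then within $\varepsilon$ of $G$ on $\F_m$, up to a phase.

The final angle is an affine function of $T'$ with slope $2K$. Choose $T'$ so that it lies in $2\pi\Z$. Then $U_a$ equals $U_\downarrow U_*U_\uparrow$ up to a phase, which proves \eqref{eq:main}. The duration is $2T_0+T'$ with $T_0=n+\pi n^2/K$, and $\norm{a}_{C^2}\le CK(1+\norm{V}_{C^2})$. Both are polynomial.
\end{proof}

The proof uses only the feasibility of $G$, so the theorem holds for every feasible family. Its middle stage tolerates an environment.

\begin{corol}\label{cor:noise}
Let $G$ and $\varepsilon$ be as above, and let $\Lambda\ge1$. There are an integer $K$ and a smooth function $a$ on an interval $[0,T]$ with
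\[
|a-K|\le\varepsilon,\qquad T+\norm{a}_{C^2}\le\poly(N,m,L,\Lambda,1/\varepsilon),
\]
and with the following property. For every environment \eqref{eq:env} with $\norm{H_E},\norm{B}_{C^1}\le\Lambda$, the propagator $\tilde U(T)$ in the rotating frame with $\theta(0)=0$ is within $\varepsilon$ of
\[
G\otimes e^{-iT(H_E+N\bar B)}
\]
on $\F_m\otimes\KK$, up to a global phase.
\end{corol}

\begin{proof}
Combine Theorem~\ref{thm:pot} and Proposition~\ref{prop:paint}, with $K$ a sufficiently large integer.
\end{proof}

In the original frame, these initial states describe a gas which already rotates, with all momenta in $[K-m,K+m]$. The coupling $B$ need be neither weak nor known.

\subsection{The optimal cost}

\begin{thm}\label{thm:converse}
Let $a$ be a control of cost at most $\Lambda$, let $m\ge1$ and let $0<\varepsilon<1$. There is a pair circuit $G$ of length $L$ on some $\F_M\supset\F_m$ such that
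\[
\norm{(U_a-G)\Pi_m}\le\varepsilon,\qquad M+L\le\poly(N,m,\Lambda,1/\varepsilon).
\]
\end{thm}

\begin{proof}
Write $\poly=\poly(N,m,\Lambda)$. Fix a unit vector $\Phi_0\in\F_m$. For $M\ge m$, let $\Phi_M$ be the solution of \eqref{eq:gauge} compressed to $\F_M$, with initial value $\Phi_0$. Then
\[
\Bigl|\frac d{dt}\ip{\Phi_M}{H_a\Phi_M}\Bigr|=|\ip{\Phi_M}{(2a'P+2Naa'+a''X_0)\Phi_M}|\le\poly\cdot\norm{\Phi_M}_1 .
\]
Also $\ip{\Phi_M}{H_a\Phi_M}\ge\norm{\Phi_M}_1^2-\poly\cdot\norm{\Phi_M}_1$. Integrating and taking the supremum in time gives $\norm{\Phi_M(t)}_1\le\poly$, uniformly in $M$. For $M'>M$, \eqref{eq:tail} and \eqref{eq:trace} then give
\[
\Bigl|\frac d{dt}\ip{\Phi_{M'}}{\Phi_M}\Bigr|=|\ip{(I-\Pi_M)\Phi_{M'}}{(W+a'X_0)\Phi_M}|\le\poly\cdot M^{-1/2}.
\]
Thus $\Phi_M$ converges uniformly in time, with error at most $\poly\cdot M^{-1/4}$. The limit is a weak solution of \eqref{eq:gauge} bounded in $\HH^1$, so its final value is $U_a\Phi_0$.

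Fix a polynomially large $M$. The operator $\Pi_MH_a(t)\Pi_M$ is a pair Hamiltonian whose $g(t)$ has polynomial norm and polynomial Lipschitz constant. Freezing it on polynomially many short intervals produces $G$.
\end{proof}

A pair circuit is in turn simulated with polynomial overhead by an ordinary quantum circuit. One stores each particle in $O(\log M)$ qubits and uses the Trotter formula, as in \cite{Ll}.

Let $\Omega,\Omega'$ be unit eigenvectors of $H$ with $\norm{\Omega}_1\le E$, and let $\dist$ denote distance up to a phase. Define $\mathsf C(\varepsilon)$ as the infimum of the costs of controls with $\dist(U_a\Omega,\Omega')\le\varepsilon$. Define $\mathsf L(\varepsilon)$ as the infimum of $m+L$ over pair circuits $G$ of length $L$ on $\F_m$, with $m\ge E/\varepsilon$ and $\dist(G\Pi_m\Omega,\Omega')\le\varepsilon$.

\begin{corol}
For $0<\varepsilon<1$,
\[
\mathsf C(3\varepsilon)\le\poly(N,\mathsf L(\varepsilon),1/\varepsilon),\qquad
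\mathsf L(4\varepsilon)\le\poly(N,E,\mathsf C(\varepsilon),1/\varepsilon).
\]
\end{corol}

\begin{proof}
For $m\ge E/\varepsilon$ we have $\norm{(I-\Pi_m)\Omega}\le\varepsilon$. The free evolutions in \eqref{eq:main} multiply $\Omega$ and $\Omega'$ by phases, so Theorem~\ref{thm:main} gives the first bound. For the second, use Theorem~\ref{thm:converse} with $m=\lceil E/\varepsilon\rceil$. It gives $\norm{G\Pi_M\Omega-U_a\Omega}\le3\varepsilon$.
\end{proof}

\subsection{Quantum computation}

\begin{thm}\label{thm:computer}
Fix a non-constant pair potential $w$ as in Section~\ref{sec:prelim}. Consider a circuit of $L$ two-qubit gates on $d\le N/2$ qubits. Let $p_1$ be the probability that, on the input $|0\dots0\rangle$, its first qubit is measured to be $1$. For every $E\ge1$ and $0<\varepsilon<1$ there is a control $a$ of cost at most $\poly(N,L,E,1/\varepsilon)$ such that
\[
\Bigl|\,\norm{\mathbf 1_{(0,\infty)}(P)\,U_a\Psi}^2-p_1\Bigr|\le\varepsilon
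\]
for \emph{every} unit vector $\Psi$ with $\norm{\Psi}_1\le E$. The random construction of Theorem~\ref{thm:main} yields such a control with probability at least $1-\varepsilon$.
\end{thm}

\begin{proof}
We build a feasible unitary which extracts $d$ clean qubits from any vector of $\F_m$ and then applies the circuit. The value of $m$ is fixed at the end.

Reserve the following distinct modes outside $[-m,m]$, where $|k|,|k'|\le m$:
\begin{itemize}[nosep]
\item modes $\mathsf r(\rho,k)$ for $1\le\rho\le2d$, which for each $\rho$ form a \emph{register};
\item storage modes $\mathsf s(j,k,k')$ for $1\le j\le d$;
\item qubit modes $\mathsf q(j,0)$ and $\mathsf q(j,1)$ for $1\le j\le d$.
\end{itemize}
Choose them of modulus at most $M_0=\poly(N,m)$, except that $\mathsf q(1,0)=-M$ and $\mathsf q(1,1)=M$, where $M=NM_0$. We work on $\F_M$. By linearity, in the first two steps it suffices to follow an occupation basis vector of $\F_m$.

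\emph{Step 1: one particle in each register.} Fix $\rho$, $k$ and $1\le r\le N$. Write $l=\mathsf r(\rho,k)$, and let $N_\rho$ be the number of particles in register $\rho$. Consider the pair Hamiltonians
\[
A=c_l^\dagger c_k+c_k^\dagger c_l,\qquad
D=n_l\bigl(n_k+n_l-r+(N+1)(N_\rho-n_l)\bigr)+N\binom{n_l}{2}.
\]
Moving one particle from $k$ to $l$ changes $D$ by $n_k-r+(N+1)N_\rho$, evaluated before the move. This vanishes exactly when $n_k=r$ and $N_\rho=0$.

So $A^D$ couples each basis vector with $n_k=r$ and $N_\rho=0$ to the vector obtained by this move, with a matrix element of modulus $\sqrt r$. It annihilates all other basis vectors. The unitary $\exp(-i\pi A^D/(2\sqrt r))$ exchanges the two vectors in each pair, up to phases. It is feasible by Theorem~\ref{thm:pot} and (R3).

Apply these unitaries for all $(k,r)$ in lexicographic order. Suppose the register starts empty. The first unitary to act is the one for which $k$ is the first occupied mode in $[-m,m]$ and $r=n_k$. Afterwards the register holds one particle, in $\mathsf r(\rho,k)$, and $n_k=r-1$. No later unitary acts on this vector. Repeat the procedure for $\rho=1,\dots,2d$. Since $N\ge2d$, each register ends with exactly one particle.

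\emph{Step 2: clean qubits.} For all $j,k,k'$ apply $\exp(-i\frac\pi2(Y+Y^\dagger))$, where
\[
Y=c^\dagger_{\mathsf q(j,0)}\,c^\dagger_{\mathsf s(j,k,k')}\,c_{\mathsf r(2j-1,k)}\,c_{\mathsf r(2j,k')} .
\]
For each $j$, exactly one of these gates acts. It puts one particle in $\mathsf q(j,0)$, and the other particle records $(k,k')$. Every unit vector of $\F_m$ has now been mapped to a vector
\[
c^\dagger_{\mathsf q(1,0)}\cdots c^\dagger_{\mathsf q(d,0)}\Theta ,
\]
where $\Theta$ is a unit vector of $N-d$ particles. Its modes have modulus at most $M_0$, and none of them is a qubit mode.

\emph{Step 3: the circuit.} Identify $|z_1\dots z_d\rangle$ with $c^\dagger_{\mathsf q(1,z_1)}\cdots c^\dagger_{\mathsf q(d,z_d)}\Theta$. For both statistics, $c^\dagger_{\mathsf q(j,y)}c_{\mathsf q(j,z)}$ acts on these vectors as $|y\rangle\langle z|$ on qubit $j$. Each two-qubit gate is therefore generated by a pair Hamiltonian with $\norm g\le C$, which does not depend on $\Theta$.

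Let $G$ be the product of the three steps. It is feasible. The particles other than that of the first qubit end with total momentum of modulus at most $(N-1)M_0<M$. The sign of $P$ is thus determined by the first qubit, and
\[
\norm{\mathbf 1_{(0,\infty)}(P)G\Phi}^2=p_1\qquad\text{for every unit }\Phi\in\F_m .
\]

\emph{Step 4: the control.} Put $\varepsilon'=\varepsilon/6$ and $m=\lceil(E+2b)/\varepsilon'\rceil$. Apply Theorem~\ref{thm:main} to the feasible unitary $G$ on $\F_M$, with error $\varepsilon'$. Whatever the value of $T_0$, Lemma~\ref{lem:energy} gives $\norm{e^{-iT_0H}\Psi}_1\le E+2b$. Hence $e^{-iT_0H}\Psi$ is within $2\varepsilon'$ of a unit vector $\Phi\in\F_m$. By \eqref{eq:main}, $e^{iT_0H}U_a\Psi$ is within $3\varepsilon'$ of $e^{i\vartheta}G\Phi$. Since $H$ commutes with $P$, the two probabilities differ by at most $6\varepsilon'$.
\end{proof}

\subsection{Examples}

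\begin{example}
The Lieb--Liniger Hamiltonian $-\sum_j\partial_j^2+2c\sum_{i<j}\delta(x_i-x_j)$ corresponds to $\gamma=c/\pi$ and $w_0=0$. All the results apply for every fixed real $c\ne0$, attractive or repulsive. Neither $c$ nor the length of the loop is adjusted to the computation. The ground state has energy at most $\gamma\binom N2$, as the constant trial function shows. By \eqref{eq:equiv} it is an admissible initial state in Theorem~\ref{thm:computer}, with $E=\poly(N)$.
\end{example}

\begin{example}
The assumption that $w$ is not constant cannot be dropped from Theorem~\ref{thm:main}. For constant $w$, both $U_a$ and $e^{itH}$ have the form $\Gamma(u)$. They preserve bosonic product states and Slater determinants. For $N=2$, however, pair circuits give every unitary of $\F_m$.
\end{example}

\section{Conclusions}

For an interacting gas on a loop, one boundary phase and the circuit model simulate each other with polynomial overhead, in the sense of Theorems~\ref{thm:main}, \ref{thm:converse} and \ref{thm:computer}. This answers, for the loop, the question raised in \cite{B} of how to compute with QCB. The phase also initializes the qubits and places the result in a conserved observable.

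The results have three limitations. The polynomials have large degree, which we have not tried to reduce. The protection against an environment covers only the rotating stage, and it is not a fault-tolerance theorem. Finally, we do not know whether the free evolutions in \eqref{eq:main} can be removed at polynomial cost, although they affect neither the computation nor transfers between eigenstates.

The proof relies on conservation of total momentum. A fixed $\delta$ potential at the vertex, or a branching graph, breaks this conservation law, and it would be interesting to know whether polynomial bounds survive there.

\end{document}
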